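# Noisy Directional Learning and the Necessity of the Logit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson, Goeree and Holt (2004) showed that learning is stable in potential games when players adjust at a speed proportional to marginal payoff, subject to normal error of fixed variance. We prove a converse. Consider smooth, unbiased and responsive rules on an interval, whose drift and positive variance are functions of marginal payoff, and whose errors may include symmetric, payoff-independent jumps. Every such rule other than theirs has an attracting cycle in some symmetric two-player game of common interest with polynomial payoffs. When there are no jumps, drift and variance may depend on any finite number of payoff derivatives, and a rule is stable in all smooth potential games if and only if its long-run choices are logit. These cycles are small. However, adding uniform mutation at any positive rate can, in a suitable game, make almost the whole population swing forever between the middle and the ends of the interval.

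*Keywords*: Noisy directional learning; Fokker–Planck equation; potential games; logit equilibrium; limit cycles

*JEL classification*: C62; C73

## I. Introduction

Models of learning are seldom meant literally. Experiments suggest that people revise decisions in the direction that would have paid better (Selten and Buchta, 1998), but say much less about how fast they move or how their mistakes are distributed. The modeler chooses convenient functional forms and hopes that long-run conclusions do not depend on them. This hope seems safest in the potential games of Monderer and Shapley (1996). Without noise, players who move in the direction of marginal payoff raise the potential, whatever their speeds.

Anderson, Goeree and Holt (2004), henceforth AGH, added noise to this picture. In their model, speed is proportional to marginal payoff, errors are normal, and the error variance is constant. Steady states are then the logit equilibria of McKelvey and Palfrey (1995), and expected potential plus entropy is a Liapunov function. One might expect that other functional forms would alter the logit formula but preserve stability.

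We show that they do not preserve it. Within a broad class of smooth rules, any change in the three assumptions creates an attracting cycle in some game where two symmetric players have identical interests. We also study rules without jumps that use curvature or higher derivatives of the payoff. Some of these are stable in all potential games, and they are exactly the ones with logit steady states. For such rules the logit thus follows from stability, with no appeal to the choice axiom of Luce (1959) or to a distribution of utility shocks.

Earlier work on finite action sets gives sufficient conditions for stability, usually some form of integrability; see Hofbauer and Sandholm (2002), Sandholm (2014) and Benaïm (2014). For continuous actions, Mourrat and Pillaud-Vivien (2026) show that the AGH rule can oscillate in a zero-sum game, and Gess and Nikolaev (2026) obtain stable periodic solutions when one population pursues another. In those two papers the cycle comes from opposed interests. Here it comes from the learning rule.

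The closest antecedent is in population genetics. Akin (1979) showed that a non-gradient force produces a Hopf bifurcation when combined with a suitable symmetric fitness matrix. Hofbauer (1985) found stable cycles in the selection–mutation equation, and a Liapunov function when mutation rates depend only on the target. We borrow their idea of using a symmetric matrix to cancel everything except a rotation. Our task is to find the rotation for every non-logit rule, and to make the cycle attracting although the rule dictates all nonlinear terms.

Section II describes the rules. Section III contains the characterization and an example with large oscillations. Section IV concludes, and longer calculations are in the Appendix.

## II. Adjustment Rules and Their Steady States

Each of $n\ge2$ players chooses an action in $[0,1]$. Payoffs $\pi_i$ are smooth, meaning $C^\infty$. Player $i$'s action has distribution $F_i(x,t)$ and density $f_i(x,t)$. Under random matching, the expected payoff is $u_i(x,t)=\int\pi_i(x,x_{-i})\,dF_{-i}$. Primes denote derivatives in $x$, and we drop $i$ where possible. The AGH rule is

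$$dx=u'\,dt+\sqrt{2\nu}\,dw, \tag{1}$$

where $w$ is a Wiener process. We consider the more general rules

$$dx=b(u',\dots,u^{(r)})\,dt+\sqrt{2a(u',\dots,u^{(r)})}\,dw+dZ. \tag{2}$$

Here $a>0$ and $b$ are smooth functions of $(p_1,\dots,p_r)\in\mathbb R^r$. The error $Z$ is an independent, symmetric, pure-jump Lévy process with Lévy measure $\Pi$ on $[-1,1]\setminus\{0\}$. Actions are reflected at the boundaries, and a jump that overshoots is folded back. All players use the same rule, with independent errors. We assume throughout:

- **(A)** The rule is *unbiased* between left and right. Replacing each $p_j$ by $(-1)^jp_j$ leaves $a$ unchanged and reverses the sign of $b$.
- **(B)** The rule is *responsive*: $\beta:=\partial_1b(0)/a(0)>0$.
- **(C)** Either $r=1$ or $\Pi=0$.

Examples with $r=1$ include a saturating speed, $b=\tanh u'$, and errors that grow with the slope, $a=\nu+(u')^2$. If $\Pi$ is uniform with total mass $\mu$, the player switches at rate $\mu$ to a uniformly random action. This is mutation of the kind used by Kandori, Mailath and Rob (1993).

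For $k\in\{\pi,2\pi,\dots\}$, the jump generator multiplies $\cos kx$ by $-\kappa(k)$, where

$$\kappa(k)=\int(1-\cos k\zeta)\,\Pi(d\zeta)=o(k^2).$$

Note that $\kappa(\pi)=0$ only if $\Pi=0$. Define the linear operator $\mathcal K$ by $\mathcal K\sin kx=\kappa(k)\sin kx$. The Fokker–Planck equation for (2) is then

$$\partial_tF=a\,(f'-\Phi f)-\mathcal K(F-x),\qquad F(0,t)=0,\quad F(1,t)=1. \tag{3}$$

The coefficients are evaluated at $Ju=(u',\dots,u^{(r+1)})$, and

$$\Phi(p_1,\dots,p_{r+1})=\frac{b-\sum_{j\le r}p_{j+1}\,\partial_ja}{a}. \tag{4}$$

Like $b$, the function $\Phi$ is odd under the sign change in (A), and $\partial_1\Phi(0)=\beta$.

If $\Pi=0$, the steady density for a fixed payoff $u$ solves $(\log f)'=\Phi(Ju)$. It is proportional to $e^{\beta u}$ for every $u$ exactly when $\Phi\equiv\beta p_1$. We call (2) a *logit rule* if $\Pi=0$ and $\Phi\equiv\beta p_1$.

When $r=1$, this identity reads $b(p_1)-p_2\,\partial_1a(p_1)=\beta p_1a(p_1)$. It forces $a$ to be constant and $b$ to be linear, which is (1) up to the unit of time. When $r=2$ there are other logit rules: take any positive even $a(p_1)$ and set $b=\beta p_1a+p_2\,\partial_1a$.

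We will need (3) in operator form. Let

$$A_u\xi=a(\xi''-\Phi\xi')-\mathcal K\xi,\qquad \xi\in\mathcal D=H^2\cap H^1_0(0,1).$$

This operator is sectorial in $L^2$ with compact resolvent, because the first-order term and $\mathcal K$ have relative bound zero. Its eigenvalues are negative if $\Pi=0$, by Sturm–Liouville theory. They are also negative if $u=0$, when the eigenfunctions are sines. At and near such payoffs there is a unique steady distribution $F_u$, with $F_u-x\in\mathcal D$ depending smoothly on $u$, and (3) becomes

$$\partial_tF=A_u(F-F_u). \tag{5}$$

Limits and neighborhoods of payoff functions refer to the $C^\infty$ topology.

## III. Stability Analysis

A game has potential $V$ if $\partial\pi_i/\partial x_i=\partial V/\partial x_i$ for all $i$. We call a rule *stable* in a game if every weak limit point, as $t\to\infty$, of every solution of (3) is a steady state. An *attracting cycle* is a non-constant periodic solution whose orbit attracts all solutions that start sufficiently close to it in the $H^2$ norm.

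The positive half of the characterization follows from the AGH argument, which does not need a constant variance.

**Proposition 1.** *A logit rule is stable in every smooth potential game, and all limit points are logit equilibria.*

*Proof:* Densities are smooth and positive for $t>0$. The derivatives of $u_i$ are uniformly bounded, so $a$ stays between two positive constants. The function

$$L=\beta\int V\,dF_1\cdots dF_n-\sum_i\int f_i\log f_i\,dx$$

is bounded above. Integration by parts, (3) and the Cauchy–Schwarz inequality give, for some $c>0$,

$$\frac{dL}{dt}=\sum_i\int\frac{(\partial_tF_i)^2}{a f_i}\,dx\ \ge\ c\sum_i\|\partial_tF_i\|_{L^1}^2 .$$

The last sum is therefore integrable over $t\ge1$. If the distributions converge weakly along $t_m\to\infty$, they have the same limit along some $\tilde t_m\in[t_m,t_m+1]$ at which all $\|\partial_tF_i\|_{L^1}\to0$. Since $(e^{-\beta u_i}f_i)'=e^{-\beta u_i}\partial_tF_i/a$, each limiting density is proportional to $e^{\beta u_i}$. Q.E.D.

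Our main result is that every other rule fails, already with two players.

**Proposition 2.** *Suppose a rule satisfies (A)–(C) and is not a logit rule. Then there is a symmetric polynomial $V(x_1,x_2)$ such that the two-player game with $\pi_1=\pi_2=V$ has an attracting cycle.*

*Hence a rule satisfying (A)–(C) is stable in all smooth potential games if and only if it is a logit rule. For $r=1$, the only such rules are those in (1), up to the unit of time.*

The proof turns on an analogue of the Slutsky matrix. Define the *response* at $u$ by

$$\mathcal R_u(h,g)=\frac{d}{d\varepsilon}\int h\,dF_{u+\varepsilon g}\Big|_{\varepsilon=0}.$$

For a logit rule this is $\beta$ times the covariance of $h$ and $g$, so it is symmetric. Near an equilibrium, the net force on behavior is governed by the matrix of strategic interactions minus the inverse of the response. A potential game can cancel the symmetric part of the inverse response, and the remainder is a rotation.

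To control the nonlinear terms, we work near special payoffs. For a homogeneous quadratic vector field $Q$ on $\mathbb R^2$, put

$$\Delta_Q(z)=\det(z,Q(z))\,\operatorname{div}Q(z).$$

Call a payoff $\theta$ a *base point* if $F_\theta$ has a positive density and there is a smooth $\psi:[0,1]\to\mathbb R^2$ with the following properties. We write $C\xi=\int\psi\,d\xi=-\int\psi'\xi\,dx$.

1. All eigenvalues of $A_\theta$ are negative, and $CA_\theta=-\Lambda C$ for a positive diagonal matrix $\Lambda$.
2. The map $s(z)=C(F_{\theta+z\cdot\psi}-F_\theta)$ equals $Rz+S(z)+O(|z|^3)$. Here $S$ is quadratic, and $R$ is diagonal with two nonzero entries of the same sign.
3. For $Q=\Lambda R^{-1}S$, the function $\Delta_Q$ takes both signs.

The third property is used through the next lemma. Lemmas 1, 3 and 4 are proved in the Appendix.

**Lemma 1.** *If $\Delta_Q$ takes both signs, there is a matrix $M$ with $M_{12}M_{21}<0$ such that $\dot y=My+Q(y)$ has a hyperbolic attracting periodic orbit. The sign of $M_{21}$ can be prescribed.*

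We also use the center manifold theorem in the following form (Lunardi, 1995, Section 9.2). Consider a vector field that vanishes at the origin and is smooth from the domain of its linearization into the ambient Banach space. Suppose the linearization is densely defined and sectorial. Suppose also that its spectrum consists of a semisimple eigenvalue $0$ of finite multiplicity and a part in $\operatorname{Re}\lambda\le-c<0$. Then there is a locally invariant manifold, of any prescribed finite smoothness, tangent to the kernel. It contains all small equilibria and attracts nearby solutions with asymptotic phase. In particular, a small periodic orbit that is attracting within the manifold is attracting in the full system.

**Lemma 2.** *If a base point is a limit of payoffs at which the response is not symmetric, then some symmetric polynomial $V$ gives an attracting cycle.*

*Proof: Step 1: a family of games.* Let $\theta^j\to\theta$, with $\Omega^j(h,g)=\mathcal R_{\theta^j}(h,g)-\mathcal R_{\theta^j}(g,h)$ nonzero for some $h$ and $g$. The polynomial $\varepsilon\mapsto\Omega^j(\psi_1+\varepsilon h,\psi_2+\varepsilon g)$ is not identically zero. So there are $\psi^j\to\psi$ with $\Omega^j(\psi_1^j,\psi^j_2)\ne0$. This condition is open, so we may take $\theta^j$ and $\psi^j$ to be polynomials.

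Pass to a rapidly converging subsequence and interpolate with disjoint bump functions of a parameter $\tau$. This gives a smooth curve $(\theta_\tau,\psi_\tau)$ that equals $(\theta,\psi)$ at $\tau=0$ and $(\theta^j,\psi^j)$ at $\tau_j=2^{-j}$. Subtract constants so that $\int\psi_\tau\,dF_{\theta_\tau}=0$. Define $C_\tau$ as above, and put

$$\sigma_\tau(z)=F_{\theta_\tau+z\cdot\psi_\tau}-F_{\theta_\tau},\qquad B_\tau=D\sigma_\tau(0),\qquad R_\tau=C_\tau B_\tau .$$

Then $R_0=R$, while $R_{\tau_j}$ is not symmetric.

For a matrix $X$ to be chosen and a small $\eta$, give player $i$ the payoff

$$\theta_\tau(x_i)+\theta_\tau(x_{-i})+\psi_\tau(x_i)^{\mathsf T}W\psi_\tau(x_{-i}),\qquad W=R_\tau^{-1}+\eta X. \tag{6}$$

The players have identical payoffs if $W$ is symmetric, which we arrange in Step 4. With $\xi_i=F_i-F_{\theta_\tau}$, equation (5) gives

$$\dot\xi_i=A_{\theta_\tau+z_i\cdot\psi_\tau}\big(\xi_i-\sigma_\tau(z_i)\big),\qquad z_i=WC_\tau\xi_{-i}. \tag{7}$$

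The point $\xi=0$ is a steady state for all small $(\tau,\eta)$.

*Step 2: linearization.* At $\tau=\eta=0$, write $A=A_\theta$, $B=B_0$ and $P=BR^{-1}C$. Then $P$ is a projection with $CP=C$. The linearization of (7) acts as $A(I-P)$ on $\xi_1+\xi_2$ and as $A(I+P)$ on $\xi_1-\xi_2$. Both operators are bounded perturbations of $A$ and agree with $A$ on $\ker C$. Moreover,

$$CA(I-P)=0,\qquad CA(I+P)=-2\Lambda C .$$

So all eigenvalues are negative, except for a zero eigenvalue of $A(I-P)$ whose eigenspace is the range of $B$. This eigenvalue is semisimple, because the range of $A(I-P)$ lies in $\ker C$, which meets the range of $B$ only at zero.

Append $\tau$ and $\eta$ as constant variables and apply the center manifold theorem. In the coordinate $q=R^{-1}C(\xi_1+\xi_2)/2$, we obtain a planar equation $\dot q=Y(q,\tau,\eta)$, with $Y$ of class $C^3$ and $Y(0,\tau,\eta)=0$.

At $\eta=0$ and any small $\tau$, the linearization of (7) vanishes on the plane $\{(B_\tau z,B_\tau z)\}$. Its eigenvalues near zero have total multiplicity two, so this plane is the tangent space of the manifold. Hence $D_qY(0,\tau,0)=0$.

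*Step 3: the reduced equation.* Set $\tau=0$, and let $O_k$ denote terms of order $(|q|+|\eta|)^k$. On the manifold, $\xi_i=Bq+O_2$ and $z_i=q+O_2$, so $\xi_i-\sigma_0(z_i)=O_2$ in $\mathcal D$. Replacing the operator in (7) by $A$ therefore causes an error $O_3$, and

$$C\dot\xi_i=\Lambda\big(s(z_i)-C\xi_i\big)+O_3 .$$

Average over $i$, and use the exact identity $(z_1+z_2)/2=q+\eta XRq$. Since $\Lambda$ and $R$ commute,

$$Y(q,0,\eta)=\eta\Lambda XRq+Q(q)+O_3 .$$

Together with Step 2, this shows that

$$\eta^{-2}Y(\eta y,\tau,\eta)\longrightarrow\Lambda XRy+Q(y)\qquad\text{as }(\tau,\eta)\to(0,0^+),$$

in $C^1$ on compact sets.

Take $M$ from Lemma 1 and put $X=\Lambda^{-1}MR^{-1}$. Hyperbolic periodic orbits persist under $C^1$ perturbations. So (7) has an attracting cycle for *all* sufficiently small $|\tau|$ and $\eta>0$. The cycle is $H^2$-close to $F_\theta$, so its densities are positive.

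*Step 4: identical interests.* For a matrix $N$, write $\omega(N)=N_{12}-N_{21}$. The numbers $\omega(R_{\tau_j}^{-1})$ are nonzero and tend to zero. Along a subsequence they have one sign. The entries $X_{12}$ and $X_{21}$ have opposite signs, and Lemma 1 lets us choose which is positive. Choose $M$ so that

$$\eta_j=-\,\omega(R_{\tau_j}^{-1})/\omega(X)>0$$

along this subsequence. For large $j$, the game with parameters $(\tau_j,\eta_j)$ has an attracting cycle and a symmetric $W$. Its common payoff (6) is a symmetric polynomial. Q.E.D.

It remains to find a base point next to an asymmetric response. The next lemma supplies base points, and the one after it detects asymmetry.

**Lemma 3.** *(a) The flat payoff $\theta=0$ is a base point. (b) If $\Pi=0$, and $\Phi-\beta p_1$ vanishes with all its derivatives at $J\theta(x)$ for every $x$, then $\theta$ is a base point.*

**Lemma 4.** *(a) If the response is symmetric throughout a neighborhood of $0$, then $\Pi=0$. (b) If $\Pi=0$ and the response is symmetric throughout a neighborhood of $\theta$, then $\Phi$ is an affine function of $p_1$ alone near $J\theta(1)$.*

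*Proof of Proposition 2:* If $\Pi\neq0$, combine Lemmas 2, 3(a) and 4(a).

Now let $\Pi=0$, and let $\mathcal O$ be the interior of the set where $\Phi=\beta p_1$. Since the rule is not logit, $\mathcal O\ne\mathbb R^{r+1}$. If $0\notin\mathcal O$, take $\theta=0$. Otherwise, choose a smooth function $\Theta$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and has $J\Theta(1)\notin\mathcal O$. Let $x^*$ be the first point at which $J\Theta$ leaves $\mathcal O$, and put $\theta(x)=\Theta(x+x^*-1)$.

In both cases, $\theta$ is a base point by Lemma 3. In both cases $J\theta(1)\notin\mathcal O$, while $\Phi-\beta p_1$ and its $p_1$-derivative vanish at $J\theta(1)$. If the response were symmetric throughout a neighborhood of $\theta$, Lemma 4(b) would give $\Phi=\beta p_1$ near $J\theta(1)$, a contradiction. So Lemma 2 applies.

The remaining assertions follow from Proposition 1 and the description of logit rules in Section II. Q.E.D.

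The cycles just constructed are small, which raises the question of whether a slight change in the rule can have a large effect. As a final example, we show that it can. Uniform mutation, which preserves a Liapunov function in the selection–mutation equation, can make directional learners alternate between consensus and polarization.

**Proposition 3.** *Add uniform mutation at rate $\mu>0$ to rule (1), with any $\nu>0$. For every $\varepsilon>0$ there are a smooth symmetric two-player game of common interest and a solution with $F_1=F_2$ such that each of the sets*

$$[\tfrac12-\varepsilon,\tfrac12+\varepsilon]\qquad\text{and}\qquad[0,\varepsilon]\cup[1-\varepsilon,1]$$

*has probability at least $1-\varepsilon$ at arbitrarily late times.*

The proof is in the Appendix. The game has high stakes and three narrow payoff peaks. Its valleys are almost empty, so they barely affect the opponent's incentives. Yet they decide which peak a mutant climbs. Influence can therefore run in one direction although payoffs are common.

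## IV. Conclusion

The linear speed, normal errors and constant variance of the AGH model look like conveniences. Among rules satisfying (A)–(C) that use only marginal payoff, each is necessary for stability in all potential games. Continuous rules that use higher derivatives have more freedom in how players move, but stability still requires logit choices in the long run. The counterexamples need only two players, symmetry and identical interests.

The results have limits. The game that defeats a rule depends on that rule, so a non-logit rule may be stable in a particular application. The large oscillations of Proposition 3 use high stakes. We have not treated payoff-dependent jumps, jumps combined with higher derivatives, or errors with no normal component.

## Appendix

### *Proof of Lemma 1*

Let $g$ and $h$ be homogeneous quadratics, and let $\varsigma=\pm1$. By the Hopf bifurcation theorem (Guckenheimer and Holmes, 1983, Theorem 3.4.2 and equation (3.4.11)), the system

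$$\dot x=\epsilon x-\varsigma y+g(x,y),\qquad \dot y=\varsigma x+\epsilon y+h(x,y)$$

has a hyperbolic attracting periodic orbit for small $\epsilon>0$, provided

$$\varsigma\big[g_{xy}(g_{xx}+g_{yy})-h_{xy}(h_{xx}+h_{yy})-g_{xx}h_{xx}+g_{yy}h_{yy}\big]<0. \tag{A1}$$

Given $\varsigma$, rotate coordinates so that $\varsigma\Delta_Q(1,0)>0$, and write $Q=(g,h)$. Then $\Delta_Q(1,0)=h_{xx}(g_{xx}+h_{xy})/2$.

Now substitute $y=\lambda\tilde y$, with $\lambda>0$. The derivatives $g_{xx}$ and $h_{xy}$ are unchanged, and $h_{xx}$ is divided by $\lambda$. The other three derivatives are $O(\lambda)$. The bracket in (A1) becomes $-2\Delta_Q(1,0)/\lambda+O(\lambda)$, so (A1) holds for small $\lambda$.

Take the displayed linear part in these coordinates and transform it back to obtain $M$. Both coordinate changes preserve orientation, so $\det(v,Mv)$ has sign $\varsigma$ for every $v\neq0$. Thus $M_{21}$ has sign $\varsigma$, and $M_{12}$ has the opposite sign. Q.E.D.

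### *Proof of Lemmas 3(a) and 4(a)*

Take $\theta=0$ and $\psi=(\cos kx,\cos2kx)$, where $k$ is a positive multiple of $\pi$. The steady density is uniform, and property 1 holds with eigenvalues $-a(0)l^2-\kappa(l)$. Put

$$D_l=1+\frac{\kappa(l)}{a(0)l^2},$$

and note that $D_l\to1$ as $l\to\infty$.

Let $u=z\cdot\psi$, and expand $f=1+f^{[1]}+f^{[2]}+\cdots$ and $\Phi=\Phi^{[1]}+\Phi^{[2]}+\cdots$ in powers of $z$. By (A) and (C), either $\mathcal K=0$ or $a=a(0)+O(|z|^2)$. The steady-state equation is therefore

$$f'-\mathcal K(F-x)/a(0)=\Phi f+O(|z|^3). \tag{A2}$$

Its left side sends a term $\cos lx$ in $f$ to $-lD_l\sin lx$.

By (A), the linear part of $\Phi$ contains only derivatives of odd order. It sends $\cos lx$ to $-l\rho(l)\sin lx$, where $\rho$ is an even polynomial with $\rho(0)=\beta$. Hence

$$f^{[1]}=z_1\frac{\rho(k)}{D_k}\cos kx+z_2\frac{\rho(2k)}{D_{2k}}\cos2kx .$$

So $R$ is diagonal, and its entries are nonzero and of the same sign for large $k$.

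At second order, the right side of (A2) is $\Phi^{[1]}f^{[1]}+\Phi^{[2]}$. By (A), $\Phi^{[2]}$ is a combination of products $u^{(i)}u^{(j)}$ with $i+j$ odd and at least three. Thus the right side is a sine polynomial. Its $z_1^2$ term has frequency $2k$, its $z_1z_2$ term has frequencies $k$ and $3k$, and its $z_2^2$ term has frequency $4k$. It follows that

$$S(z)=\tfrac12(\alpha z_1z_2,\ \gamma z_1^2),$$

where matching the coefficients of $\sin kx$ and $\sin 2kx$ gives

$$D_k\alpha=\rho(k)\rho(2k)\Big(\frac1{D_k}-\frac1{2D_{2k}}\Big)+N_1(k),\qquad D_{2k}\gamma=\frac{\rho(k)^2}{4D_k}+N_2(k). \tag{A3}$$

Here $N_1$ and $N_2$ come from $\Phi^{[2]}$, and are polynomials that vanish at $k=0$.

If $r=1$, then $\rho\equiv\beta$ and $\Phi^{[2]}=-c\,[(u')^2]'$, where $c=\partial_1^2a(0)/(2a(0))$. Expanding $(u')^2$ gives

$$N_1=-2ck^2,\qquad N_2=ck^2/2. \tag{A4}$$

We claim that $\alpha\neq0$ for large $k$. If $\Pi=0$, then $\alpha$ is a polynomial in $k$ with constant term $\beta^2/2$. If $r=1$, then $D_k\alpha=\beta^2/2-2ck^2+o(1)$. The claim holds in both cases.

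Therefore $Q=(\hat\alpha z_1z_2,\hat\gamma z_1^2)$ with $\hat\alpha\ne0$, and

$$\Delta_Q=\hat\alpha z_1z_2(\hat\gamma z_1^2-\hat\alpha z_2^2).$$

This function is not identically zero and is odd in $z_1$, so it takes both signs. This proves Lemma 3(a).

For Lemma 4(a), we may assume $r=1$, by (C). Symmetry near $0$ makes the Jacobian of $s$ symmetric for small $z$, so $\alpha=2\gamma$ for every $k$. Letting $k\to\infty$ in (A3) and (A4) gives $-2c=c$, so $c=0$. The equation $\alpha=2\gamma$ now reduces to $D_k=D_{2k}$. Hence $D_\pi=\lim_jD_{2^j\pi}=1$, so $\kappa(\pi)=0$ and $\Pi=0$. Q.E.D.

### *Proof of Lemma 3(b)*

Let $f$ be the steady density at $\theta$, and let $E$ denote expectation under $f$. The generator of (2) is $h\mapsto(afh')'/f$, with Neumann boundary conditions. Its non-constant eigenfunctions $\phi_1,\phi_2,\dots$ form an orthonormal basis of the mean-zero functions in $L^2(f)$. Its eigenvalues $-\lambda_k$ tend to $-\infty$.

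Let $\psi=(\phi_j,\phi_k)$ with $j\ne k$. Integration by parts gives property 1. By hypothesis, the steady density at $\theta+z\cdot\psi$ is proportional to $f\exp(\beta z\cdot\psi+O(|z|^3))$. Hence

$$R=\beta I,\qquad Q=\Lambda\nabla U,\qquad U(z)=\tfrac\beta6E(z\cdot\psi)^3 .$$

Suppose that $\operatorname{div}Q\equiv0$ for every pair $j\neq k$. Writing $t_j=\lambda_jE\phi_j^3$, we obtain $\lambda_kE\phi_k^2\phi_j=-t_j$ whenever $j\neq k$. The continuous function

$$\lambda_k(\phi_k^2-1)-2t_k\phi_k$$

then has mean zero and has coefficient $-t_j$ on every $\phi_j$, including $j=k$. So it does not depend on $k$. But it equals $-\lambda_k$ at a zero of $\phi_k$, and $\lambda_k\to\infty$. This contradiction gives a pair with $\operatorname{div}Q\not\equiv0$.

For that pair, substitute $z=\Lambda^{1/2}y$. This multiplies $\Delta_Q$ by a positive constant and turns $Q$ into the gradient of a homogeneous cubic. On the unit circle, write this cubic as $U_1(\vartheta)+U_3(\vartheta)$, the sum of its first and third harmonics. The divergence of its gradient is $8U_1$, so $U_1\not\equiv0$, and

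$$\Delta=8U_1\,\frac{d}{d\vartheta}(U_1+U_3).$$

This is a product of nonzero trigonometric polynomials, and it has mean zero. It therefore takes both signs. Q.E.D.

### *Proof of Lemma 4(b)*

Differentiating $(\log f)'=\Phi(Ju)$ gives

$$\mathcal R_u(h,g)=\operatorname{Cov}_{F_u}(h,Tg),\qquad Tg(x)=\int_0^x\sum_j\partial_j\Phi(Ju(y))\,g^{(j)}(y)\,dy. \tag{A5}$$

By adding small polynomials to $\theta$, we find an open ball $\mathcal B$ around $J\theta(1)$ with the following property. Each $p\in\mathcal B$ equals $Ju(1)$ for some $u$ at which the response is symmetric.

Let $j$ be the largest index for which $\partial_j\Phi\not\equiv0$ on $\mathcal B$, and suppose $j\ge2$. Choose $p\in\mathcal B$ with $\partial_j\Phi(p)\neq0$, and a corresponding $u$. For $G,H\in C_c^\infty(\mathbb R)$, take $g(x)=G((x-1)/\epsilon)$ and $h(x)=H((x-1)/\epsilon)$. For small $\epsilon$, the values $Ju(x)$ on their supports lie in $\mathcal B$, and (A5) gives

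$$\mathcal R_u(h,g)=\epsilon^{2-j}\Big[f(1)\,\partial_j\Phi(p)\int_{-\infty}^0HG^{(j-1)}\,dy+O(\epsilon)\Big].$$

Symmetry requires $\int_{-\infty}^0HG^{(j-1)}=\int_{-\infty}^0GH^{(j-1)}$ for all $G$ and $H$. For cutoffs of $G=e^y$ and $H=e^{2y}$, the two sides approach $1/3$ and $2^{j-1}/3$, a contradiction. So $\Phi$ depends only on $p_1$ in $\mathcal B$.

Next take any $p\in\mathcal B$ and a corresponding $u$, and put $\chi=\partial_1\Phi(Ju)$. If $g'$ and $h'$ are supported in a short interval next to $1$, Hoeffding's covariance identity gives

$$\mathcal R_u(h,g)=\iint h'(x)\big[F_u(\min(x,y))-F_u(x)F_u(y)\big]\chi(y)g'(y)\,dx\,dy .$$

The bracket is symmetric and positive on $(0,1)^2$, so symmetry makes $\chi$ constant near $1$. Thus $0=\chi'(1)=p_2\,\partial_1^2\Phi(p)$ throughout $\mathcal B$. By continuity, $\partial_1^2\Phi=0$ on $\mathcal B$. Q.E.D.

### *Proof of Proposition 3*

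*The game.* Rescale time and payoffs so that $\mu=1$. We may assume $\varepsilon\le1/12$, and it suffices to obtain probabilities of at least $1-2\varepsilon$. Fix $\delta$ much smaller than $\varepsilon$. Let $d(x)$ be the distance from $x$ to $\{0,\frac12,1\}$, and call the three components of $\{d\le\delta\}$ *peaks*.

Choose a smooth $h_1$ with values in $[-1,3]$, equal to $3$ on $[0,2\delta]$ and to $-1$ on $[3\delta,1]$. Choose a smooth $g_1$ with slope $-1/\delta$ on $[0,\frac12-\delta]$ and slope $0$ on $[\frac12,1]$. Put $h_2(x)=h_1(1-x)$, $g_2(x)=g_1(1-x)$ and $h=(h_1,h_2)$. Define

$$\ell_1(y)=y_1-(1+\varepsilon)y_2,\qquad\ell_2(y)=y_2+(1+\varepsilon)y_1,$$

$$V=K\Big[\theta(x_1)+\theta(x_2)+\sum_{j=1}^2\big(g_j(x_1)\,\ell_j(h(x_2))+\ell_j(h(x_1))\,g_j(x_2)\big)\Big].$$

Here $\theta$ is smooth and symmetric about $\frac12$. It satisfies $\theta'=x-\frac14$ on $[4\delta,\frac12-4\delta]$ and $\theta''\ge1$ on $[\delta,\frac12-\delta]$. On $\{\delta\le d\le3\delta\}$, choose $\theta''$ and $|\theta'|$ so large that, for every opposing distribution $F$:

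- $u''\geq K$ wherever $d\ge\delta$;
- $u'$ points toward the nearest peak, with $|u'|\ge K$, wherever $\delta\le d\le3\delta$.

Write $m=\int h\,dF$. On $[4\delta,\frac12-4\delta]$ we have

$$u'=K\big(x-\tfrac14-\ell_1(m)/\delta\big). \tag{A6}$$

The mirror image of (A6), with $\ell_2$, holds on the right half. Start both players from the same distribution, with half its mass on the left peak and half on the middle peak.

*Motion between mutations.* Consider a path that starts at time $s$ from a uniformly random action and does not mutate. Two paths driven by the same noise separate exponentially, at rate at least $K$, while both remain in one component of $\{d>\delta\}$. So the probability of not reaching a peak by time $s+\delta$ is at most $e^{-K\delta}$.

To cross an interval of length $\delta$ against a drift of at least $K$, a path needs $\sqrt{2\nu}\,|w(t)-w(t')|\ge\delta+K|t-t'|$ for some pair of times. Within a time window of length $1/\delta$, this event has probability tending to zero as $K\to\infty$. Take $K$ so large that both probabilities are below $\delta$. Except with probability $O(\delta)$, the path then reaches a peak by time $s+\delta$ and stays within $2\delta$ of its center until time $s+1/\delta$. All $O(\delta)$ constants below are absolute.

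Let $(1+v_1(s))/4$ and $(1+v_2(s))/4$ be the probabilities that the first peak reached is the left one and the right one, respectively. Then $|v_j|\le1$. Define $y(t)\in[-1,1]^2$ by

$$\dot y=v-y,\qquad y(0)=(1,-1).$$

Conditioning on the time of the last mutation shows that, uniformly in $t$, we have $m=y+O(\delta)$, and the set $\{d\le2\delta\}$ has probability $1-O(\delta)$.

If $\ell_1(m)\ge2\delta$ throughout $[s,s+\delta]$, then (A6) and convexity give $u'\le-K$ on $[\delta,\frac12-4\delta]$. Paths starting in $[0,\frac12-5\delta]$ then reach the left peak first, except with probability $O(\delta)$. The opposite sign and the right half are treated in the same way. Since $|\dot y_j|\le2$ and $\delta$ is much smaller than $\varepsilon$, we obtain

$$\pm\ell_j(y)\ge\varepsilon/8\quad\Longrightarrow\quad\pm v_j\ge1-\varepsilon/4. \tag{A7}$$

*Rotation.* Suppose $y_1\ge1-\varepsilon/2$ at some time. As long as this holds and $y_2\le1-2\varepsilon$, both $\ell_1$ and $\ell_2$ are at least $\varepsilon/4$. By (A7), $y_1$ cannot fall below $1-\varepsilon/2$, and $y_2$ rises at a rate of at least $\varepsilon$. So there is a time $t_1$ at which $y_1\ge1-\varepsilon/2$ and $y_2\ge1-2\varepsilon$.

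During $[t_1,t_1+\log7]$, the bound $v_1\ge-1$ gives $y_1\ge-3/4$. While $y_2\ge1-2\varepsilon$, we therefore have

$$\ell_2\ge1-2\varepsilon-\tfrac34(1+\varepsilon)\ge\varepsilon/4 .$$

So $v_2\ge1-\varepsilon/4$ throughout this interval, and $y_2\ge1-\varepsilon/2$ at its end.

The equation for $y$ and condition (A7) are invariant under the quarter turn $(y_1,y_2)\mapsto(y_2,-y_1)$, applied also to $v$. The argument therefore repeats indefinitely. At arbitrarily late times, $y$ comes within $2\varepsilon$, in each coordinate, of each corner of the square.

The $2\delta$-neighborhoods of $0$ and $1$ together have probability $(2+y_1+y_2)/4+O(\delta)$. All but $O(\delta)$ of the remaining probability lies within $2\delta$ of $\frac12$. The visits to $(1,1)$ and $(-1,-1)$ give the two assertions. Q.E.D.
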